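\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}

\allowdisplaybreaks

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kbar}{\overline{\mathcal{K}}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\title{Minimal Width of Two-Layer Kolmogorov--Arnold Networks in Sobolev Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many terms a Kolmogorov superposition $\sum_q \Phi_q(\sum_j \varphi_{qj}(x_j))$ with smooth components needs in order to approximate every function of $n$ variables together with its derivatives. This number is the width of a two-layer Kolmogorov--Arnold network, and it may not depend on the target or on the accuracy. For all $k\geq 1$ and $p\in[1,\infty)$, we show that the smallest width giving density in the Sobolev space $W^{k,p}((0,1)^n)$ is $n^k/k!+O_{k,p}(n^{k-1})$. In particular, $n+O(1)$ terms are necessary and sufficient in $H^1$, which for large $n$ is fewer than the $2n+1$ terms in Kolmogorov's theorem, while $H^2$ requires $n^2/2+O(n)$ terms. The main step is a dimension-free result: every smooth function of $m$ additive functions is a Sobolev limit of superpositions whose width depends only on $m$, $k$, and $p$. For $p=\infty$ we show that width $O_k(n^{k+3})$ suffices. Finally, we show that for a model elliptic equation, solvers based on the Ritz energy need linear width, while solvers based on the residual need quadratic width.
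\end{abstract}

{\small\textbf{\textit{Keywords---}} Kolmogorov--Arnold networks, Superposition, Minimal width, Sobolev space}

\section{Introduction} \label{sec:intro}

Kolmogorov's superposition theorem \citep{K57} writes every continuous function on $[0,1]^n$ in the form
\begin{equation}\label{eq:KA}
    F(x)=\sum_{q=1}^{Q}\Phi_q\Big(\sum_{j=1}^n\varphi_{qj}(x_j)\Big)
\end{equation}
with $Q=2n+1$ and continuous functions of one variable. In machine learning, \eqref{eq:KA} is a two-layer Kolmogorov--Arnold network (KAN) of width $Q$ \citep{L24}. The univariate functions are trainable splines, and accuracy is improved by refining their grids while the width stays fixed. Kolmogorov's theorem guarantees that, at width $2n+1$, refinement alone can make the uniform approximation error as small as we like.

Many losses also involve derivatives of the network. Examples are Sobolev training \citep{C17}, the deep Ritz method \citep{EY18}, and physics-informed networks \citep{RPK19}. For these losses, uniform approximation is not enough. We therefore ask whether some fixed width makes the smooth superpositions \eqref{eq:KA} dense in the Sobolev space $W^{k,p}$, and if so, what the smallest such width is.

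The classical theory concerns exact representation, and its results on smoothness are mostly negative. Kolmogorov's inner functions can be chosen Lipschitz \citep{F67}, but they cannot be replaced by fixed continuously differentiable functions \citep{V64,H64}. Moreover, not every $C^k$ function of several variables is a superposition of $C^k$ functions of one variable and addition \citep{V54}. This lack of smoothness is one reason why \citet{GP89} considered the theorem irrelevant to learning. These results do not decide our question, because the closure of a set of networks can be much larger than the set itself.

Existing guarantees for derivatives of KANs either restrict the target or let the width grow. \citet{L24} prove convergence in $C^k$ norms under grid refinement for targets that are assumed to have a smooth representation by the given architecture. \citet{KKF25} treat general targets in Besov norms with a width that increases as the error decreases. The closest work is that of \citet{LYZ26}, who extend the fixed-size approximation theorems of \citet{MP99} and \citet{Y21} to the norm of $W^{k,\infty}$. Their networks for general targets have width exponential in $n$ and depth growing with $n$, so they are not of the form \eqref{eq:KA}. They observe that there is no guarantee that linearly many regular components can approximate arbitrary Sobolev targets, and they treat superpositions only for a class of targets that are assumed to admit such approximations. We know of no published result showing that any fixed width is sufficient in \eqref{eq:KA}.

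We determine the minimal width asymptotically, including the leading constant, for every $k\ge1$ and every finite $p$. For fixed $k$ and $p$, it is asymptotic to the number of partial derivatives of order $k$. Thus, linearly many components are sufficient exactly when $k=1$.

\subsection{Contributions of this Work} \label{subsec:contributions}

Write $Q^*(n,k,p)$ for the smallest width at which \eqref{eq:KA} approximates every smooth function arbitrarily well in $W^{k,p}$. We prove the following results.

\begin{enumerate}[label=\arabic*)]
    \item Theorem \ref{thm:upper} shows that $Q^*(n,k,p)\leq\binom{n+k-1}{k}+O_{k,p}(n^{k-1})$ for $p<\infty$. Each derivative of order $k$ costs exactly one term, and each derivative of lower order costs a bounded number of terms.

    \item Theorem \ref{thm:lower} shows that fewer than $\binom nk$ terms give a nowhere dense set. Hence $Q^*(n,k,p)=n^k/k!+O_{k,p}(n^{k-1})$ for $p<\infty$. Both bounds also hold for spline networks.

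    \item Theorem \ref{thm:collapse} shows that, for $p<\infty$, any smooth function of $m$ additive functions can be approximated at a width that does not depend on $n$.

    \item Proposition \ref{prop:infty} shows that $Q^*(n,k,\infty)\leq (n+1)^3\binom{n+k}{k}$. For fixed $k$, this is within a factor of order $n^3$ of the lower bound.

    \item Corollary \ref{cor:pde} shows that, for one and the same elliptic equation, the Ritz energy needs width $n+O(1)$ and the residual loss needs width $n^2/2+O(n)$.
\end{enumerate}

Several ingredients of the proofs come from earlier work. Staircase inner functions on shifted grids are due to \citet{K57}, and \citet{LYZ26} glue local Taylor polynomials on such grids. Difference quotients of neurons are a classical tool \citep{P99}. \citet{PRV21} use them to produce limits of networks of fixed size, and \citet{MKC21} show that they converge in Sobolev norms; Lemma \ref{lem:diff} is a higher-order version of that fact. Prescribing top derivatives through small, rapid oscillations is familiar from homogenization and from \citet{A91}. Tolerating singularities on a set of high codimension is an idea from geometric measure theory \citep{FF60}. Our use of Newton's identities and of Ben-Or's interpolation trick follows the theory of arithmetic circuits \citep{SW01}. The lower bound adapts the parameter counting of \citet{H02} and \citet{O20}.

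\subsection{Outline of this Paper} \label{subsec:outline}

Section \ref{sec:notation} introduces superpositions and the minimal width. Section \ref{sec:main} states the upper and lower bounds. The dimension-free approximation theorem appears in Section \ref{subsec:collapse}, the case $p=\infty$ in Section \ref{subsec:infty}, and a summary by norm in Section \ref{subsec:table}. Section \ref{sec:pde} applies the bounds to solvers for partial differential equations. Appendix \ref{app:proofs} contains the remaining proofs.

\section{Notation and Definitions} \label{sec:notation}

Throughout the paper, $n\geq2$ and $k\geq1$ are integers and $\Omega=(0,1)^n$. The word \emph{smooth} means $C^\infty$. A smooth function on $\overline\Omega$ is the restriction of a smooth function on $\R^n$. The first layer of a KAN computes sums of univariate functions, and we give these a name.

\begin{defn}
    A function $u:\R^n\to\R$ is \textbf{additive} if $u(x)=\sum_{j=1}^n\varphi_j(x_j)$ with $\varphi_j\in C^\infty(\R)$. For $Q\in\N$, the \textbf{set of superpositions of width $Q$} is
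    \[
        \K_Q=\Big\{\sum_{q=1}^Q\Phi_q\circ u_q \;:\; \Phi_q\in C^\infty(\R),\ u_q\text{ additive}\Big\}.
    \]
\end{defn}

The additive functions form a vector space. We measure errors in the usual Sobolev norms.

\begin{defn}
    For $p\in[1,\infty]$, the \textbf{Sobolev space} $W^{k,p}(\Omega)$ is the space of functions with weak derivatives up to order $k$ in $L^p(\Omega)$, with norm
    \[
        \|f\|_{k,p}=\sum_{|\alpha|\leq k}\|D^\alpha f\|_{L^p(\Omega)}.
    \]
    We write $H^k=W^{k,2}$, and $\Kbar_Q^{k,p}$ for the closure of $\K_Q$ in $W^{k,p}(\Omega)$.
\end{defn}

Since $\Omega$ has measure one, $\Kbar_Q^{k,\infty}\subset\Kbar_Q^{k,p}$. Also, widths add: if $f\in\Kbar_Q^{k,p}$ and $g\in\Kbar_{Q'}^{k,p}$, then every linear combination of $f$ and $g$ lies in $\Kbar_{Q+Q'}^{k,p}$.

\begin{defn}
    The \textbf{minimal width} $Q^*(n,k,p)$ is the least $Q$ such that $\Kbar_Q^{k,p}$ contains every smooth function on $\overline\Omega$.
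\end{defn}

Polynomials are dense in $C^k(\overline\Omega)$, and in $W^{k,p}(\Omega)$ for $p<\infty$. So it is enough to approximate polynomials, and the condition in the definition says that $\K_Q$ is dense in $W^{k,p}(\Omega)$ if $p<\infty$ and in $C^k(\overline\Omega)$ if $p=\infty$.

As in the training of a KAN, all univariate functions may depend on the target and on the accuracy. Splines of degree at least $k+1$ on fine grids approximate smooth functions in $C^k$ on compact intervals. Hence every upper bound on $Q^*$ also holds for such spline networks.

\section{Minimal Width in Sobolev Spaces} \label{sec:main}

A function of $n$ variables has $\binom{n+k-1}{k}$ partial derivatives of order $k$ and $\binom{n+k-1}{k-1}$ of lower order, counting the function itself. Our main theorem bounds the minimal width in terms of these two numbers.

\begin{theorem}\label{thm:upper}
    Let $k\geq1$ and $p\in[1,\infty)$. There is a constant $A_{k,p}$ such that for every $n\geq2$,
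    \[
        Q^*(n,k,p)\leq\binom{n+k-1}{k}+A_{k,p}\binom{n+k-1}{k-1}.
    \]
\end{theorem}

\begin{proof}
    See Appendix \ref{subapp:upper}. We expand the target around a base point that is a smoothed staircase function of $x$. The part of order $k$ is a small, rapid oscillation, and each of its coefficients can be carried by a single term. On most of the cube, only a bounded number of coordinates of the base point vary at the same time. After a modification on the rest of the cube, each coefficient of lower order is covered by Theorem \ref{thm:collapse} below.
\end{proof}

For $S\subset\{1,\dots,n\}$, let $\partial_S=\prod_{j\in S}\partial/\partial x_j$. The matching lower bound uses only these mixed derivatives, and only their convergence almost everywhere.

\begin{theorem}\label{thm:lower}
    Let $Q<\binom nk$. There is a set of polynomials, dense in $C^k(\overline\Omega)$, such that for every $f$ in this set, no sequence $(F_i)_{i\in\N}$ in $\K_Q$ satisfies
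    \[
        \partial_SF_i\to\partial_Sf\quad\text{almost everywhere in $\Omega$, for all $S$ with $|S|=k$}.
    \]
    In particular, $\K_Q$ is nowhere dense in $W^{k,p}(\Omega)$ for $p<\infty$, and $Q^*(n,k,p)\geq\binom nk$ for all $p\in[1,\infty]$. The same holds if we also allow superpositions in $W^{k,1}(\Omega)$ whose univariate functions consist of finitely many pieces of $C^k(\R)$ functions.
\end{theorem}

\begin{proof}
    See Appendix \ref{subapp:lower}. The values of the derivatives $\partial_SF$ on a large product grid depend on too few parameters. They therefore satisfy a polynomial equation, and this equation passes to the limit.
\end{proof}

The two bounds have the same leading term.

\begin{cor}\label{cor:asymp}
    For fixed $k\geq1$ and $p\in[1,\infty)$,
    \[
        Q^*(n,k,p)=\frac{n^k}{k!}+O(n^{k-1})\qquad\text{as }n\to\infty.
    \]
    Kolmogorov's width $2n+1$ is sufficient in $W^{1,p}(\Omega)$ for all large $n$. It is not sufficient in $W^{k,p}(\Omega)$ for any $k\geq2$ and $n\geq6$.
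\end{cor}

\begin{proof}
    Both $\binom nk$ and $\binom{n+k-1}{k}$ equal $n^k/k!+O(n^{k-1})$. For $k=1$, the bounds read $n\leq Q^*(n,1,p)\leq n+A_{1,p}$. For $k\geq2$ and $n\geq6$, we have $Q^*(n,k,p)\geq Q^*(n,2,p)\geq\binom n2>2n+1$.
\end{proof}

\subsection{Functions of Few Additive Functions} \label{subsec:collapse}

A deep network can multiply a local approximation by a cutoff function. A superposition has no layer in which to do this, since its terms are only added. We show that products, and all other smooth operations on a bounded number of additive functions, become available in the Sobolev closure at a cost independent of $n$.

\begin{defn}
    A \textbf{product partition} of $\Omega$ is obtained by cutting each of the $n$ axes at finitely many points. Its \textbf{boxes} are the products of the resulting open intervals. Let $\mathcal H_m$ be the set of smooth functions $F$ on $\overline\Omega$ for which there are additive functions $v_1,\dots,v_m$ and a product partition such that, on every box $B$,
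    \[
        F=H_B(v_1,\dots,v_m)\qquad\text{for some }H_B\in C^\infty(\R^m).
    \]
\end{defn}

\begin{theorem}\label{thm:collapse}
    Let $m,k\in\N$ and $p\in[1,\infty)$. There is an integer $A=A(m,k,p)$ such that $\mathcal H_m\subset\Kbar_A^{k,p}$ for every $n$.
\end{theorem}

\begin{proof}
    See Appendix \ref{subapp:collapse}. We round the summands of $v_1,\dots,v_m$ to precision $h$ and pack the results into one additive function of size $O(h^{-m})$. This function selects a Taylor polynomial of $H_B$. The cutoffs are polynomials in boundedly many additive functions, and they fail only where many coordinates lie in thin strips at once. Because the exponent in $h^{-m}$ does not involve $n$, cutoffs of bounded degree make this failure negligible.
\end{proof}

For example, consider a KAN of any depth with smooth edge functions whose first hidden layer has $m$ nodes. Its output belongs to $\mathcal H_m$, so it is a $W^{k,p}$ limit of two-layer networks of width $A(m,k,p)$, whatever the sizes of the input and of the later layers.

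\subsection{Uniform Approximation of Derivatives} \label{subsec:infty}

The proofs of Theorems \ref{thm:upper} and \ref{thm:collapse} allow large errors on sets of small measure, so they require $p<\infty$. In the norm of $W^{k,\infty}$, which is the one used by \citet{LYZ26}, exact cutoffs still give a width polynomial in $n$.

\begin{prop}\label{prop:infty}
    For all $n\geq2$ and $k\geq1$, we have $Q^*(n,k,\infty)\leq(n+1)^3\binom{n+k}{k}$.
\end{prop}

\begin{proof}
    See Appendix \ref{subapp:infty}.
\end{proof}

We do not know the order of growth of $Q^*(n,k,\infty)$. For fixed $k$, our results place it between $n^k$ and $n^{k+3}$.

\subsection{Commonly Used Norms} \label{subsec:table}

Table \ref{table:norms} lists the bounds for the norms that occur most often in training. These are statements about density and give no rate of convergence under grid refinement. The constants $A_{k,p}$ from our proof are very large, and we have not tried to optimize them.

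\begin{table}[ht]
    \centering
    \renewcommand{\arraystretch}{1.5}
    \begin{tabular}{|l|l|l|}\hline
        \textbf{Space} & \textbf{Necessary width} & \textbf{Sufficient width}\\ \hline
        $H^1$ & $n$ & $n+O(1)$\\ \hline
        $H^2$ & $n(n-1)/2$ & $n^2/2+O(n)$\\ \hline
        $W^{k,p}$, $p<\infty$ & $\binom nk$ & $n^k/k!+O_{k,p}(n^{k-1})$\\ \hline
        $C^k$ & $\binom nk$ & $(n+1)^3\binom{n+k}{k}$\\ \hline
    \end{tabular}
    \caption{Widths for density of two-layer KANs on $(0,1)^n$. Without derivatives, width $2n+1$ is sufficient in $C(\overline\Omega)$ by \citet{K57}.}
    \label{table:norms}
\end{table}

\section{Consequences for Differential Equations} \label{sec:pde}

Consider the problem $-\Delta f+f=g$ in $\Omega$, with normal derivative $\partial_\nu f=b$ on $\partial\Omega$. The deep Ritz method \citep{EY18} minimizes the energy
\[
    \mathcal E(F)=\frac12\int_\Omega\big(|\nabla F|^2+F^2\big)-\int_\Omega gF-\int_{\partial\Omega}bF.
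\]
A physics-informed network \citep{RPK19} minimizes the residual
\[
    \mathcal J(F)=\|-\Delta F+F-g\|_{L^2(\Omega)}^2+\|\partial_\nu F-b\|_{L^2(\partial\Omega)}^2.
\]
We call a width $Q$ \emph{consistent} for one of these losses if, whenever the solution $f$ is smooth on $\overline\Omega$, the infimum of the loss over $\K_Q$ equals its value at $f$.

\begin{cor}\label{cor:pde}
    The smallest consistent width is $n+O(1)$ for $\mathcal E$, and $n^2/2+O(n)$ for $\mathcal J$.
\end{cor}

\begin{proof}
    Write $e=F-f$. Then $\mathcal E(F)-\mathcal E(f)=\frac12\int_\Omega(|\nabla e|^2+e^2)$, so the smallest consistent width for $\mathcal E$ is $Q^*(n,1,2)$. The trace theorem gives $\mathcal J(F)\leq C\|e\|_{2,2}^2$, so the width $Q^*(n,2,2)$ is consistent for $\mathcal J$.

    Now let $Q<\binom n2$, take $f$ from Theorem \ref{thm:lower} with $k=2$, and suppose that $\mathcal J(F_i)\to0$ for some $F_i\in\K_Q$. Green's formula
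    \[
        \int_\Omega\big(|\nabla e_i|^2+e_i^2\big)=\int_\Omega(-\Delta e_i+e_i)\,e_i+\int_{\partial\Omega}e_i\,\partial_\nu e_i
    \]
    and the trace theorem show that $e_i=F_i-f$ tends to $0$ in $H^1(\Omega)$. Hence $\Delta e_i\to0$ in $L^2(\Omega)$. The interior estimate $\|e\|_{H^2(\Omega')}\leq C_{\Omega'}(\|\Delta e\|_{L^2(\Omega)}+\|e\|_{L^2(\Omega)})$ holds for every $\Omega'$ compactly contained in $\Omega$ \citep[Section 6.3]{E10}. So along a subsequence, all second derivatives of $e_i$ tend to $0$ almost everywhere. This contradicts Theorem \ref{thm:lower}.
\end{proof}

In particular, for every $n\geq6$ there is a problem with a polynomial solution on which the residual of a two-layer KAN of width $2n+1$ stays bounded away from zero, however its univariate functions are chosen.

\begin{thebibliography}{99}

\bibitem[Alberti(1991)]{A91}
Alberti, G. (1991).
\newblock A {L}usin type theorem for gradients.
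\newblock {\em Journal of Functional Analysis}, 100:110--118.

\bibitem[Czarnecki et~al.(2017)]{C17}
Czarnecki, W.~M., Osindero, S., Jaderberg, M., Swirszcz, G., and Pascanu, R. (2017).
\newblock Sobolev training for neural networks.
\newblock In {\em Advances in Neural Information Processing Systems 30}.

\bibitem[E and Yu(2018)]{EY18}
E, W. and Yu, B. (2018).
\newblock The deep {R}itz method: A deep learning-based numerical algorithm for solving variational problems.
\newblock {\em Communications in Mathematics and Statistics}, 6:1--12.

\bibitem[Evans(2010)]{E10}
Evans, L.~C. (2010).
\newblock {\em Partial Differential Equations}.
\newblock American Mathematical Society, second edition.

\bibitem[Federer and Fleming(1960)]{FF60}
Federer, H. and Fleming, W.~H. (1960).
\newblock Normal and integral currents.
\newblock {\em Annals of Mathematics}, 72:458--520.

\bibitem[Fridman(1967)]{F67}
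Fridman, B.~L. (1967).
\newblock An improvement in the smoothness of the functions in {A}.~{N}.~{K}olmogorov's theorem on superpositions.
\newblock {\em Doklady Akademii Nauk SSSR}, 177:1019--1022.

\bibitem[Girosi and Poggio(1989)]{GP89}
Girosi, F. and Poggio, T. (1989).
\newblock Representation properties of networks: {K}olmogorov's theorem is irrelevant.
\newblock {\em Neural Computation}, 1:465--469.

\bibitem[Henkin(1964)]{H64}
Henkin, G.~M. (1964).
\newblock Linear superpositions of continuously differentiable functions.
\newblock {\em Doklady Akademii Nauk SSSR}, 157:288--290.

\bibitem[Hilbert(1902)]{H02}
Hilbert, D. (1902).
\newblock Mathematical problems.
\newblock {\em Bulletin of the American Mathematical Society}, 8:437--479.

\bibitem[Kolmogorov(1957)]{K57}
Kolmogorov, A.~N. (1957).
\newblock On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition.
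\newblock {\em Doklady Akademii Nauk SSSR}, 114:953--956.

\bibitem[Kratsios et~al.(2025)]{KKF25}
Kratsios, A., Kim, B.~J., and Furuya, T. (2025).
\newblock Approximation rates in {B}esov norms and sample-complexity of {K}olmogorov--{A}rnold networks with residual connections.
\newblock arXiv:2504.15110.

\bibitem[Li et~al.(2026)]{LYZ26}
Li, B., Yang, H., and Zhang, S. (2026).
\newblock Sobolev approximation by fixed-size neural networks with arbitrary accuracy.
\newblock arXiv:2606.16975.

\bibitem[Liu et~al.(2024)]{L24}
Liu, Z., Wang, Y., Vaidya, S., Ruehle, F., Halverson, J., Solja\v{c}i\'{c}, M., Hou, T.~Y., and Tegmark, M. (2024).
\newblock {KAN}: {K}olmogorov--{A}rnold networks.
\newblock arXiv:2404.19756.

\bibitem[Mahan et~al.(2021)]{MKC21}
Mahan, S., King, E.~J., and Cloninger, A. (2021).
\newblock Nonclosedness of sets of neural networks in {S}obolev spaces.
\newblock {\em Neural Networks}, 137:85--96.

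\bibitem[Maiorov and Pinkus(1999)]{MP99}
Maiorov, V. and Pinkus, A. (1999).
\newblock Lower bounds for approximation by {MLP} neural networks.
\newblock {\em Neurocomputing}, 25:81--91.

\bibitem[Ostrowski(1920)]{O20}
Ostrowski, A. (1920).
\newblock \"{U}ber {D}irichletsche {R}eihen und algebraische {D}ifferentialgleichungen.
\newblock {\em Mathematische Zeitschrift}, 8:241--298.

\bibitem[Petersen et~al.(2021)]{PRV21}
Petersen, P., Raslan, M., and Voigtlaender, F. (2021).
\newblock Topological properties of the set of functions generated by neural networks of fixed size.
\newblock {\em Foundations of Computational Mathematics}, 21:375--444.

\bibitem[Pinkus(1999)]{P99}
Pinkus, A. (1999).
\newblock Approximation theory of the {MLP} model in neural networks.
\newblock {\em Acta Numerica}, 8:143--195.

\bibitem[Raissi et~al.(2019)]{RPK19}
Raissi, M., Perdikaris, P., and Karniadakis, G.~E. (2019).
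\newblock Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations.
\newblock {\em Journal of Computational Physics}, 378:686--707.

\bibitem[Shpilka and Wigderson(2001)]{SW01}
Shpilka, A. and Wigderson, A. (2001).
\newblock Depth-3 arithmetic circuits over fields of characteristic zero.
\newblock {\em Computational Complexity}, 10:1--27.

\bibitem[Vitushkin(1954)]{V54}
Vitushkin, A.~G. (1954).
\newblock On {H}ilbert's thirteenth problem.
\newblock {\em Doklady Akademii Nauk SSSR}, 95:701--704.

\bibitem[Vitushkin(1964)]{V64}
Vitushkin, A.~G. (1964).
\newblock Some properties of linear superpositions of smooth functions.
\newblock {\em Doklady Akademii Nauk SSSR}, 156:1003--1006.

\bibitem[Yarotsky(2021)]{Y21}
Yarotsky, D. (2021).
\newblock Elementary superexpressive activations.
\newblock In {\em Proceedings of the 38th International Conference on Machine Learning}.

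\end{thebibliography}

\appendix

\section{Proofs of Results from Section \ref{sec:main}} \label{app:proofs}

In the estimates below, $C$ is a constant that may change from line to line. It may depend on $n$, $k$, $p$, and the functions being approximated, but not on the small parameters introduced within the proof at hand. These constants affect only the errors and never the number of terms. Functions of one variable, including $\lfloor\cdot\rfloor$, act on vectors coordinatewise.

\subsection{Proof of Theorem \ref{thm:upper}} \label{subapp:upper}

We need two lemmas, as well as Theorem \ref{thm:collapse}, which is proved independently in Appendix \ref{subapp:collapse}. The first lemma shows that a single term can modulate a rapid oscillation by an arbitrary smooth amplitude.

\begin{lem}\label{lem:osc}
    Let $p<\infty$, let $c$ be smooth on $\overline\Omega$, and let $s$ be additive and $\Z^n$-periodic. Then the distance in $W^{k,p}(\Omega)$ from the function $x\mapsto h^kc(x)\,s(x/h)^k$ to $\K_1$ tends to $0$ as $h\to0^+$.
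\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
    After rescaling $s$ and $c$, we may assume that $|s|\leq1/4$. Let $M\geq3$ be an integer and put $\delta=1/M$. Choose a smooth function $\sigma$ with $\sigma(t)=\lfloor Mt\rfloor$ whenever $\dist(Mt,\Z)>\delta$, and set
    \[
        U(x)=\sum_{j=1}^nM^{j-1}\sigma(x_j).
    \]
    The points of $\Omega$ with $\dist(Mx_j,\Z)>\delta$ for all $j$ form $M^n$ open cubes of side less than $\delta$. On these cubes, $U$ takes the distinct constant values $i=0,\dots,M^n-1$. The rest of $\Omega$ has measure at most $2n\delta$.

    Let $c_i$ be the value of $c$ at the center of cube $i$. Fix $\lambda\in C_c^\infty((-1/2,1/2))$ with $\lambda(t)=t^k$ for $|t|\leq1/4$, and define
    \[
        \Phi(t)=\sum_ic_i\,\lambda(t-i),\qquad F_h(x)=h^k\,\Phi\big(U(x)+s(x/h)\big).
    \]
    Then $F_h\in\K_1$. The derivatives of $\Phi$ up to order $k$ are bounded independently of $\delta$.

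    On cube $i$, we have $F_h(x)=h^kc_i\,s(x/h)^k$, so the error there is $h^k(c(x)-c_i)\,s(x/h)^k$. Its derivatives up to order $k$ are at most $C(\delta+h)$. Indeed, a term of the Leibniz rule in which no derivative falls on $c$ is at most $C\delta$, and every other term is at most $Ch$.

    Now suppose that $h\leq1$ and $h\|U\|_{k,\infty}\leq1$. For $1\leq|\alpha|\leq k$, the derivative $D^\alpha$ of $U(x)+s(x/h)$ is at most $Ch^{-|\alpha|}$. By the chain rule, the derivatives of $F_h$ up to order $k$ are then at most $C$ on all of $\Omega$. The same is true of $h^kc(x)s(x/h)^k$. Hence the $W^{k,p}$ error is at most $C(\delta+h+\delta^{1/p})$. Letting $h\to0$ and then $\delta\to0$ proves the lemma.
\end{proof}

An exact smooth partition of unity subordinate to $R$ shifted grids would require $R>n$. The second lemma provides an approximate one with $R$ independent of $n$. Its derivatives have an integrable bound that does not grow as the approximation improves.

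\begin{lem}\label{lem:partition}
    Let $p<\infty$ and let $R>2kp$ be an integer. There is a $\Z^n$-periodic function $\rho:\R^n\to[0,1]$ with $\rho^{-k}\in L^{2p}(\Omega)$, and for each $\tau\in(0,1)$ there are smooth $\Z^n$-periodic functions $G_1,\dots,G_R$, with the following properties.
    \begin{enumerate}[label=(\alph*)]
        \item There are additive $b_1,\dots,b_R$ such that each $G_r$ is a smooth function of $(b_1,\dots,b_R)$.
        \item $G_r$ vanishes near every point $y$ with $y_j\in r/R+\Z$ for some $j$.
        \item $|D^\alpha G_r|\leq C\rho^{-k}$ for $|\alpha|\leq k$, with $C$ independent of $\tau$.
        \item $\|1-\sum_rG_r\|_{k,p}\to0$ as $\tau\to0$.
    \end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
    For $r=1,\dots,R$, put
    \[
        \rho_r(y)=\Big(\sum_{j=1}^n\frac1{\sin^2\pi(y_j-r/R)}\Big)^{-1/2},
    \]
    with $\rho_r(y)=0$ if one of the sines vanishes. Let $\rho=\max_r\rho_r$. We have
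    \begin{equation}\label{eq:rho}
        n^{-1/2}\min_j|\sin\pi(y_j-r/R)|\leq\rho_r(y)\leq\min_j|\sin\pi(y_j-r/R)|.
    \end{equation}
    If $\rho(y)<t$, then for each $r$ some coordinate of $y$ lies within $Ct$ of $r/R+\Z$. For small $t$, these are $R$ different coordinates. Thus $\{\rho<t\}\cap\Omega$ has measure at most $Ct^R$. Since $R>2kp$, this gives $\rho^{-k}\in L^{2p}(\Omega)$.

    Fix a smooth $\kappa\geq0$ with $\kappa(t)=0$ for $t\leq1/2$ and $\kappa(t)=t^k$ for $t\geq1$. Define
    \[
        a_r=\kappa(\rho_r/\tau),\qquad a=1+\sum_{r=1}^Ra_r,\qquad G_r=\frac{a_r}{a}.
    \]
    By \eqref{eq:rho}, $a_r$ vanishes near the zeros of $\rho_r$. So all these functions are smooth, and (b) holds.

    For (a), choose a smooth $1$-periodic function $\omega$ that equals $\sin^{-2}(\pi t)$ where this is at most $4/\tau^2$, and that is at least $4/\tau^2$ elsewhere. Put $b_r(y)=\sum_j\omega(y_j-r/R)$, so that $b_r\geq1$. Then $a_r=\kappa(\tau^{-1}b_r^{-1/2})$, because either $b_r=\rho_r^{-2}$ or both sides vanish.

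    Where $\rho_r>0$, differentiating the sum that defines $\rho_r^{-2}$ gives $|D^\alpha(\rho_r^{-2})|\leq C\rho_r^{-2-|\alpha|}$, and hence $|D^\alpha\rho_r|\leq C\rho_r^{1-|\alpha|}$. Also, $|\kappa^{(i)}(t)|\leq Ct^{k-i}$ for $t>0$ and $i\leq k$. Finally, $a\geq(\rho/\tau)^k$, as one sees by treating $\rho<\tau$ and $\rho\geq\tau$ separately. Therefore, where $\rho>0$ and for $|\alpha|\leq k$,
    \[
        |D^\alpha a_r|\leq C\tau^{-k}\rho^{\,k-|\alpha|}\leq Ca\,\rho^{-|\alpha|}.
    \]
    The chain and product rules now give
    \[
        |D^\alpha(1/a)|\leq Ca^{-1}\rho^{-|\alpha|},\qquad|D^\alpha G_r|\leq C\rho^{-|\alpha|}.
    \]
    The second bound implies (c), since $\rho\leq1$. We have $1-\sum_rG_r=1/a$, where $a\geq1$ and $a\to\infty$ almost everywhere as $\tau\to0$. So the first bound and dominated convergence give (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
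    Put $R=\lfloor2kp\rfloor+1$, and let $A_{k,p}=A(2R+k,k,p)$ be the constant from Theorem \ref{thm:collapse}. Let $f$ be a polynomial, and write $f_\alpha=D^\alpha f/\alpha!$. Its Taylor polynomial of degree $k-1$ at $\xi$ is
    \[
        T(\xi;x)=\sum_{|\beta|<k}f_\beta(\xi)(x-\xi)^\beta=\sum_{|\beta|<k}t_\beta(\xi)\,x^\beta,
    \]
    where the $t_\beta$ are polynomials. We use parameters $w\in(0,1/4)$, $\tau\in(0,1)$, and $h$ with $1/h\in\N$, and we write $y=x/h$. Let $G_r$, $b_r$, and $\rho$ be as in Lemma \ref{lem:partition}.

    \medskip
    \emph{Step 1: The approximation.} Let $\zeta$ be the convolution of $\lfloor\cdot\rfloor$ with a standard mollifier supported in $[-w,w]$. Then $\zeta(t)=\lfloor t\rfloor$ when $\dist(t,\Z)\geq w$. The function $z(t)=t-\zeta(t)$ is $1$-periodic, and $|z^{(i)}|\leq Cw^{-i}$ for $0\leq i\leq k$.

    Choose a smooth $1$-periodic $\eta:\R\to[0,1]$ with $|\eta^{(i)}|\leq Cw^{-i}$ for $i\leq k$, such that $\eta(t)=1$ when $\dist(t,\Z)\leq w$ and $\eta(t)=0$ when $\dist(t,\Z)\geq2w$. Fix a smooth $\theta$ that equals $1$ on $(-\infty,R-1]$ and $0$ on $[R,\infty)$, and put
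    \[
        \chi(y)=\theta\Big(\sum_{j=1}^n\eta(y_j)\Big).
    \]
    Then $|D^\alpha\chi|\leq Cw^{-|\alpha|}$ for $|\alpha|\leq k$. Moreover, $\chi=1$ outside the closed periodic set $E$ of points with at least $R$ coordinates within distance $2w$ of $\Z$. The measure of $E\cap\Omega$ is at most $Cw^R$.

    Let $\xi_r(x)$ be the point with coordinates $h\lfloor y_j-r/R\rfloor$, so that $|x-\xi_r(x)|\leq Ch$. We will approximate $f$ by $F+V$, where
    \begin{align*}
        F(x)&=\chi(y)\,T\big(h\zeta(y);x\big)+\big(1-\chi(y)\big)\sum_{r=1}^RG_r(y)\,T\big(\xi_r(x);x\big),\\
        V(x)&=h^k\sum_{|\alpha|=k}f_\alpha(x)\,z(y)^\alpha.
    \end{align*}

    \emph{Step 2: The width needed for $F$.} We have $F=\sum_{|\beta|<k}x^\beta F_\beta$ with
    \[
        F_\beta(x)=\chi(y)\,t_\beta\big(h\zeta(y)\big)+\big(1-\chi(y)\big)\sum_{r=1}^RG_r(y)\,t_\beta\big(\xi_r(x)\big).
    \]
    Each $F_\beta$ is smooth, because $G_r(y)$ vanishes near the jumps of $\xi_r$. We claim that $x^\beta F_\beta\in\mathcal H_{2R+k}$. As additive functions of $x$, we take the at most $k-1$ coordinates that occur in $x^\beta$, together with
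    \[
        \sum_{j=1}^n\eta(y_j),\qquad b_1(y),\dots,b_R(y),\qquad s_i=\sum_{j=1}^nj^{\,i}\,\zeta(y_j)\quad(0\leq i<R).
    \]
    Cut axis $j$ at the points where $y_j\in\Z\pm w$ or $y_j\in\frac1R\Z$. On each box of this product partition, all $\xi_r$ are constant, and so is the set $J=\{j:\dist(y_j,\Z)<w\}$. By Lemma \ref{lem:partition}(a), the second summand of $F_\beta$ has the required form on the box.

    If $|J|\geq R$, then $\chi=0$ on the box, and the first summand vanishes. If $|J|<R$, note that $\zeta(y_j)$ is constant on the box for $j\notin J$. The Vandermonde matrix $(j^{\,i})_{0\leq i<R,\,j\in J}$ has full column rank, so the remaining values $\zeta(y_j)$ are affine functions of $s_0,\dots,s_{R-1}$ there. Thus $t_\beta(h\zeta(y))$ is a polynomial in $s_0,\dots,s_{R-1}$ on the box, which proves the claim.

    There are $\binom{n+k-1}{k-1}$ indices $\beta$. By Theorem \ref{thm:collapse}, for every choice of $w$, $h$, and $\tau$,
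    \begin{equation}\label{eq:Fwidth}
        F\in\Kbar^{k,p}_{Q_1},\qquad\text{where }Q_1=A_{k,p}\binom{n+k-1}{k-1}.
    \end{equation}

    \emph{Step 3: The width needed for $V$.} Let $Q_2=\binom{n+k-1}{k}$. By polarization, the $k$-th powers of linear forms span the homogeneous polynomials of degree $k$ on $\R^n$. Choose linear forms $\ell_1,\dots,\ell_{Q_2}$ whose $k$-th powers form a basis. Then there are polynomials $c_q$ such that
    \[
        V(x)=\sum_{q=1}^{Q_2}h^kc_q(x)\,\ell_q\big(z(x/h)\big)^k.
    \]
    Each function $y\mapsto\ell_q(z(y))$ is additive and periodic. By Lemma \ref{lem:osc}, for fixed $w$,
    \begin{equation}\label{eq:Vwidth}
        \inf_{\tilde V\in\K_{Q_2}}\|V-\tilde V\|_{k,p}\to0\qquad\text{as }h\to0.
    \end{equation}

    \emph{Step 4: The error.} Since $h\zeta(y)=x-hz(y)$ and $f$ is a polynomial,
    \begin{align*}
        f(x)-T\big(h\zeta(y);x\big)&=\sum_{|\alpha|\geq k}h^{|\alpha|}f_\alpha\big(x-hz(y)\big)\,z(y)^\alpha\\
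        &=V(x)+h^{k+1}P\big(x,z(y),h\big),
    \end{align*}
    where the polynomial $P$ depends only on $f$ and $k$. Hence $f-F-V=e_1+e_2+e_3$, where
    \begin{align*}
        e_1&=h^{k+1}\chi(y)\,P\big(x,z(y),h\big),\\
        e_2&=\big(1-\chi(y)\big)\Big(\sum_{r=1}^RG_r(y)\big[f(x)-T(\xi_r(x);x)\big]-V(x)\Big),\\
        e_3&=\big(1-\chi(y)\big)\Big(1-\sum_{r=1}^RG_r(y)\Big)f(x).
    \end{align*}
    Each $x$-derivative of $\chi(y)$ or $z(y)$ costs a factor of at most $C/(wh)$. Thus $\|e_1\|_{k,p}\leq Chw^{-k}$.

    On the support of $G_r(y)$, the point $\xi_r$ is locally constant. There Taylor's theorem gives $|D^\alpha[f-T(\xi_r;\cdot)]|\leq Ch^{k-|\alpha|}$ for $|\alpha|\leq k$. Also, $|D^\alpha V|\leq Ch^k(wh)^{-|\alpha|}$. By the Leibniz rule, Lemma \ref{lem:partition}(c), and $\rho\leq1$, we get
    \[
        |D^\alpha e_2(x)|\leq Cw^{-k}\rho(y)^{-k}\,\mathbf 1_E(y),\qquad|\alpha|\leq k.
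    \]
    The right side is periodic in $y$, and $1/h\in\N$. So H\"older's inequality gives
    \[
        \|e_2\|_{k,p}\leq Cw^{-k}\,\|\rho^{-k}\|_{L^{2p}(\Omega)}\,|E\cap\Omega|^{1/(2p)}\leq Cw^{R/(2p)-k},
    \]
    uniformly in $h$ and $\tau$. The last exponent is positive. Finally, $\|e_3\|_{k,p}\to0$ as $\tau\to0$ for fixed $w$ and $h$, by Lemma \ref{lem:partition}(d) and periodicity.

    Let $\epsilon>0$. First choose $w$ so that the bound on $\|e_2\|_{k,p}$ is below $\epsilon$. Next choose $h$ so that $\|e_1\|_{k,p}$ and the infimum in \eqref{eq:Vwidth} are below $\epsilon$; neither depends on $\tau$. Then choose $\tau$ so that $\|e_3\|_{k,p}<\epsilon$. By \eqref{eq:Fwidth}, the distance from $f$ to $\K_{Q_1+Q_2}$ is at most $4\epsilon$. Since $\epsilon$ was arbitrary, $f\in\Kbar_{Q_1+Q_2}^{k,p}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}} \label{subapp:lower}

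\begin{proof}[Proof of Theorem \ref{thm:lower}]
    Let $F$ have the form \eqref{eq:KA}, with inner sums $u_q$. Mixed derivatives of additive functions vanish. So for all $S$ with $|S|=k$,
    \begin{equation}\label{eq:mixed}
        \partial_SF(x)=\sum_{q=1}^Qa_q(x)\prod_{j\in S}b_{qj}(x_j),
    \end{equation}
    where $a_q=\Phi_q^{(k)}\circ u_q$ and $b_{qj}=\varphi_{qj}'$ do not depend on $S$.

    In the piecewise case, $\Omega$ splits into finitely many measurable sets according to which piece of each univariate function is used. On each of these sets, $F$ coincides with a $C^k$ superposition. The weak derivatives of two Sobolev functions agree almost everywhere on any set where the functions agree. So \eqref{eq:mixed} still holds almost everywhere, with $b_{qj}=\varphi_{qj}'$ and suitable $a_q$.

    Choose $L\in\N$ with $L^{n-1}>Qn$. A vector $t=(t_{jl})\in(0,1)^{n\times L}$ defines a grid of points $x_\lambda=(t_{1\lambda_1},\dots,t_{n\lambda_n})$, indexed by $\lambda\in\{1,\dots,L\}^n$. Put
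    \[
        Y(F,t)=\big(\partial_SF(x_\lambda)\big)_{S,\lambda}\in\R^N,\qquad N=\binom nkL^n.
    \]
    Each map $t\mapsto x_\lambda$ is a coordinate projection. Hence, given any null set in $\Omega$, almost every grid avoids it.

    If \eqref{eq:mixed} holds at all grid points, then $Y(F,t)$ lies in the image of the polynomial map
    \[
        \big((a_{q\lambda}),(b_{qjl})\big)\longmapsto\Big(\sum_{q=1}^Qa_{q\lambda}\prod_{j\in S}b_{qj\lambda_j}\Big)_{S,\lambda}.
    \]
    This map does not depend on $F$ or $t$. It has $QL^n+QnL<(Q+1)L^n\leq N$ variables, so its $N$ components are algebraically dependent. Thus there is a nonzero polynomial $P$ on $\R^N$ that vanishes on its image.

    Suppose that $f$ is a polynomial and that $\partial_SF_i\to\partial_Sf$ almost everywhere for all $S$ with $|S|=k$. For almost every $t$, we have $P(Y(F_i,t))=0$ for all $i$, and $Y(F_i,t)\to Y(f,t)$. Hence $P(Y(f,t))=0$ for almost every $t$, and by continuity for every $t$.

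    Fix $t^*$ with distinct entries. By Hermite interpolation, the linear map $f\mapsto Y(f,t^*)$ sends the polynomials onto $\R^N$, so it has a linear right inverse. Since $\{P\neq0\}$ is dense in $\R^N$, the polynomials $f$ with $P(Y(f,t^*))\neq0$ are dense in $C^k(\overline\Omega)$. None of them is a limit of the stated kind.

    Convergence in $W^{k,p}(\Omega)$ implies almost everywhere convergence of the derivatives along a subsequence. So these polynomials lie outside $\Kbar_Q^{k,p}$ for every $p$. For $p<\infty$ they are dense in $W^{k,p}(\Omega)$, and therefore $\Kbar_Q^{k,p}$ has empty interior.
\end{proof}

\subsection{Proof of Theorem \ref{thm:collapse}} \label{subapp:collapse}

We begin by multiplying a single term by a polynomial in other additive functions. The method is that of difference quotients, whose convergence in Sobolev norms was used for ordinary neurons by \citet{MKC21}.

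\begin{lem}\label{lem:diff}
    Let $u,v_1,\dots,v_M$ be additive, and write $v=(v_1,\dots,v_M)$. Let $g_\gamma\in C^\infty(\R)$ for all multi-indices $\gamma$ of length $M$ with $|\gamma|\leq d$. Then
    \[
        \sum_{|\gamma|\leq d}g_\gamma(u)\,v^\gamma\in\Kbar^{k,\infty}_Q,\qquad\text{where }Q=\binom{M+d}{d}.
    \]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:diff}]
    Fix $\gamma$ with $|\gamma|=l$ and write $v^\gamma=v_{j_1}\cdots v_{j_l}$. Let $\Psi_\gamma$ be an $l$-fold antiderivative of $g_\gamma$. Applying the fundamental theorem of calculus $l$ times gives, for $t\neq0$,
    \begin{multline*}
        t^{-l}\sum_{\beta\leq\gamma}(-1)^{|\gamma-\beta|}\binom\gamma\beta\Psi_\gamma(u+t\,\beta\cdot v)\\
        =v^\gamma\int_{[0,1]^l}g_\gamma\big(u+t(\sigma_1v_{j_1}+\dots+\sigma_lv_{j_l})\big)\,d\sigma.
    \end{multline*}
    The right side is smooth jointly in $t$ and $x$. So it converges to $g_\gamma(u)v^\gamma$ in $C^k(\overline\Omega)$ as $t\to0$. The sum of the left sides over all $\gamma$ involves only the $Q$ additive functions $u+t\,\beta\cdot v$ with $|\beta|\leq d$. It therefore belongs to $\K_Q$.
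\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
    Define
    \[
        \mu=(m+1)(k+1)+1,\qquad R=\lfloor pk\mu\rfloor+1,\qquad A=R\binom{m+k+2R^2}{k+R^2}.
    \]
    Let $F\in\mathcal H_m$, with functions $H_B$ and additive functions $v_a(x)=\sum_jv_{aj}(x_j)$. Write $v=(v_1,\dots,v_m)$. Let $K$ bound the number of intervals of the product partition on each axis, and label the intervals on each axis by distinct elements of $\{0,\dots,K-1\}$.

    Let $w\in(0,1/(2R))$ and $h=w^{k+1}$. For $r=1,\dots,R$ and $t\in\R$, put
    \[
        d_r(t)=\dist(t/h,\;r/R+\Z),\qquad Z_r=\{t:d_r(t)\leq w\}.
    \]
    The closed sets $Z_r$ are disjoint, and each meets $[0,1]$ in measure at most $Cw$.

    \medskip
    \emph{Step 1: Codes of size $O(h^{-m})$.} Fix $r$. The points $h(r/R+\Z)$ cut $\R$ into intervals $I$ of length $h$. For each $I$, choose a point $\xi_I\in[0,1]$ at minimal distance from $I$. Let $\iota_j(I)$ be the label of a partition interval on axis $j$ whose closure contains $\xi_I$, and put $N_{aj}(I)=\lfloor v_{aj}(\xi_I)/h\rfloor$.

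    To a cell $I_1\times\dots\times I_n$ we attach the point $\xi=(\xi_{I_1},\dots,\xi_{I_n})$, the box $B$ with labels $\iota_j(I_j)$, and the vector $N\in\Z^m$ with entries $N_a=\sum_jN_{aj}(I_j)$. Then $\xi\in\overline B$, and every $x\in\Omega$ in the cell satisfies
    \begin{equation}\label{eq:near}
        |x-\xi|\leq Ch,\qquad|v(x)-hN|\leq Ch.
    \end{equation}

    Choose an integer $M\leq C/h$ with $M>2|N_a|$ for all $a$ and all cells. On axis $j$, consider the step function whose value on $I$ is
    \[
        K^{j-1}\iota_j(I)+K^n\sum_{a=1}^mM^{a-1}N_{aj}(I).
    \]
    These values are at most $Ch^{-m}$ in absolute value. On a cell, the sum of the $n$ step functions is an integer, which we call the code of the cell. The code determines $(B,N)$: its residue modulo $K^n$ gives the labels of $B$, and $\sum_aM^{a-1}N_a$ determines $N$ because $|N_a|<M/2$.

    Convolve each step function with a standard mollifier supported in $[-wh/4,wh/4]$, and let $u_r$ be the additive function obtained by summing the results. Put $\Lambda=h^{-m}(wh)^{-1}=w^{-\mu}$. Then
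    \begin{equation}\label{eq:ur}
        |D^\alpha u_r|\leq Ch^{-m}(wh)^{-|\alpha|}\leq C\Lambda^{|\alpha|},\qquad1\leq|\alpha|\leq k.
    \end{equation}
    On the open set $\Omega_r=\{x\in\Omega:d_r(x_j)>w/4\text{ for all }j\}$, the function $u_r$ is locally constant and equals the code of the cell.

    \medskip
    \emph{Step 2: Local approximations.} For each pair $(B,N)$ that occurs, let $P_{B,N}$ be the Taylor polynomial of degree $k$ of $H_B$ at $hN$. There are finitely many boxes and the points $hN$ stay in a bounded set. So the coefficients of $P_{B,N}$ in the monomial basis are bounded independently of $w$.

    For $|\gamma|\leq k$, let $g_{r\gamma}$ be a smooth function whose value at each code is the coefficient of the monomial with exponent $\gamma$ in the corresponding $P_{B,N}$. We build $g_{r\gamma}$ from integer translates of one bump function supported in $(-1/2,1/2)$, so its derivatives up to order $k$ are at most $C$. Define
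    \[
        F_r=\sum_{|\gamma|\leq k}g_{r\gamma}(u_r)\,v^\gamma.
    \]
    By \eqref{eq:ur} and the chain rule,
    \begin{equation}\label{eq:crude}
        |D^\alpha F_r|\leq C\Lambda^{|\alpha|}\quad\text{on }\Omega,\qquad|\alpha|\leq k.
    \end{equation}

    Near a point of $\Omega_r$ we have $F_r=P_{B,N}(v)$, and hence
    \[
        F-F_r=\big(F-H_B(v)\big)+(H_B-P_{B,N})(v).
    \]
    The first summand is one of finitely many fixed smooth functions. It vanishes on $B$, so all of its derivatives vanish at $\xi\in\overline B$. The function $H_B-P_{B,N}$ vanishes to order $k+1$ at $hN$. Taylor's theorem and \eqref{eq:near} therefore give
    \begin{equation}\label{eq:fine}
        |D^\alpha(F-F_r)|\leq Ch^{k+1-|\alpha|}\quad\text{on }\Omega_r,\qquad|\alpha|\leq k.
    \end{equation}

    \emph{Step 3: Polynomial cutoffs.} Choose a smooth $\eta_r:\R\to[0,1]$ that vanishes outside $Z_r$, equals $1$ where $d_r\leq w/2$, and satisfies $|\eta_r^{(i)}|\leq C(wh)^{-i}$ for $i\leq k$. Let $e_i$ denote the elementary symmetric polynomials in $n$ variables, with $e_0=1$ and $e_i=0$ for $i>n$. Put
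    \[
        \Gamma_r(x)=\sum_{i=0}^{R-1}(-1)^ie_i\big(\eta_r(x_1),\dots,\eta_r(x_n)\big),\qquad G_r=\Gamma_r\prod_{s<r}(1-\Gamma_s).
    \]
    Then $|D^\alpha G_r|\leq C(wh)^{-|\alpha|}$ for $|\alpha|\leq k$.

    By Newton's identities, $\Gamma_r$ is a polynomial of degree less than $R$ in the power sums $\sum_j\eta_r(x_j)^i$ with $1\leq i<R$. These power sums are additive. So $G_r$ is a polynomial of degree at most $R^2$ in at most $R^2$ additive functions. We apply Lemma \ref{lem:diff} to each product $G_rF_r$, with $u=u_r$, with $m+R^2$ further additive functions, and with degree $k+R^2$. This gives
    \[
        \tilde F=\sum_{r=1}^RG_rF_r\in\Kbar_A^{k,\infty}\subset\Kbar_A^{k,p}.
    \]

    \emph{Step 4: The error.} Let $E$ be the set of $x\in\Omega$ with at least $R$ coordinates in $Z_1\cup\dots\cup Z_R$. It is relatively closed and has measure at most $Cw^R$.

    On $\Omega\setminus E$, fewer than $R$ of the numbers $\eta_r(x_1),\dots,\eta_r(x_n)$ are nonzero. Hence $\Gamma_r=\prod_j(1-\eta_r(x_j))$ there. Moreover, at each such point one of the $R$ disjoint sets $Z_r$ contains no coordinate, and the corresponding $\Gamma_r$ equals $1$. Thus $\sum_rG_r=1-\prod_r(1-\Gamma_r)=1$, and
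    \[
        F-\tilde F=\sum_{r=1}^RG_r\,(F-F_r)\qquad\text{on }\Omega\setminus E.
    \]
    If $x\in\Omega\setminus E$ does not lie in $\Omega_r$, then $d_r(x_j)\leq w/4$ for some $j$, so $G_r$ vanishes near $x$. If it does lie in $\Omega_r$, then \eqref{eq:fine} applies. By the Leibniz rule, the derivatives of $F-\tilde F$ up to order $k$ are at most $Chw^{-k}=Cw$ on $\Omega\setminus E$.

    On $E$, they are at most $C\Lambda^k=Cw^{-k\mu}$ by \eqref{eq:crude}. Altogether,
    \[
        \|F-\tilde F\|_{k,p}\leq Cw+Cw^{R/p-k\mu}.
    \]
    Since $R>pk\mu$, this tends to $0$ as $w\to0$. Hence $F\in\Kbar_A^{k,p}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:infty}} \label{subapp:infty}

For $p=\infty$, we use cutoffs that are exact products of $n$ univariate functions. The next lemma bounds their cost.

\begin{lem}\label{lem:product}
    Let $u$ be additive and let $g,\psi_1,\dots,\psi_n\in C^\infty(\R)$. Then
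    \[
        g(u)\prod_{j=1}^n\psi_j(x_j)\in\Kbar_{(n+1)^2}^{k,\infty}.
    \]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:product}]
    We may assume that the $\psi_j$ have compact support. For small $t$, the function $v_t(x)=\sum_j\log(1+t\psi_j(x_j))$ is then additive. It is smooth jointly in $t$ and $x$, and $v_0=0$. With $P(s)=\sum_{i=0}^ns^i/i!$, it follows that
    \[
        P(v_t)=\prod_{j=1}^n\big(1+t\psi_j(x_j)\big)+O(t^{n+1})\qquad\text{in }C^k(\overline\Omega).
    \]
    The product is a polynomial of degree at most $n$ in $t$, and its coefficient of $t^n$ is $\prod_j\psi_j(x_j)$. Taking an $n$-th difference, we get
    \[
        \frac1{n!\,t^n}\sum_{l=0}^n(-1)^{n-l}\binom nl\,g(u)\,P(v_{lt})=g(u)\prod_{j=1}^n\psi_j(x_j)+O(t)\qquad\text{in }C^k(\overline\Omega).
    \]
    By Lemma \ref{lem:diff}, each of the $n+1$ summands on the left lies in $\Kbar_{n+1}^{k,\infty}$.
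\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:infty}]
    Choose a smooth $1$-periodic function $a$ that equals $r$ on a neighborhood of $r/(n+1)+\Z$, for each $r=0,\dots,n$. Put
    \[
        G_r(y)=\frac{\prod_{j=1}^n\big(r-a(y_j)\big)}{\prod_{0\leq s\leq n,\,s\neq r}(r-s)}.
    \]
    By Lagrange interpolation at $0,\dots,n$, the sum $\sum_rG_r(y)$ is the leading coefficient of the polynomial $t\mapsto\prod_j(t-a(y_j))$. Hence $\sum_rG_r=1$.

    Let $f$ be a polynomial, and write its Taylor polynomial of degree $k$ at $\xi$ as $\sum_{|\alpha|\leq k}t_\alpha(\xi)x^\alpha$. Let $h=1/M$ with $M\in\N$, and let $\xi_r(x)$ have coordinates $h\lfloor x_j/h-r/(n+1)\rfloor$. The function $G_r(x/h)$ vanishes near the jumps of $\xi_r$, so
    \[
        F_h(x)=\sum_{r=0}^n\sum_{|\alpha|\leq k}t_\alpha\big(\xi_r(x)\big)\,x^\alpha\,G_r(x/h)
    \]
    is smooth. For $|\beta|\leq k$, the derivative $D^\beta$ of $G_r(x/h)$ is at most $Ch^{-|\beta|}$. On the support of $G_r(x/h)$, the derivative $D^\beta$ of the Taylor remainder at $\xi_r$ is at most $Ch^{k+1-|\beta|}$. Since $\sum_rG_r=1$, we obtain $\|f-F_h\|_{k,\infty}\leq Ch$.

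    Choose a smooth function $\sigma_r$ with $\sigma_r(t)=\lfloor t/h-r/(n+1)\rfloor$ whenever $a(t/h)\neq r$, and put
    \[
        u_r(x)=\sum_{j=1}^n(M+2)^{j-1}\sigma_r(x_j).
    \]
    At a point of $\overline\Omega$ with $G_r(x/h)\neq0$, each $\sigma_r(x_j)$ is an integer in $\{-1,\dots,M\}$, so $u_r(x)$ determines $\xi_r(x)$. Hence there are smooth functions $g_{r\alpha}$ with $g_{r\alpha}(u_r)=t_\alpha(\xi_r)$ at all such points. On $\overline\Omega$, each of the $(n+1)\binom{n+k}{k}$ summands of $F_h$ therefore equals $g_{r\alpha}(u_r)$ times a product of univariate functions. By Lemma \ref{lem:product}, $F_h\in\Kbar_Q^{k,\infty}$ with $Q=(n+1)^3\binom{n+k}{k}$. Letting $h\to0$ shows that $f\in\Kbar_Q^{k,\infty}$.
\end{proof}

\end{document}
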